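\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\title{The Probabilistic Fault Tolerance of Neural Networks\\ Without the Continuous Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is easy to test what a neural network does when one neuron crashes. In a wide network, however, many neurons are down at once. Do the one-neuron tests predict their joint effect? El-Mhamdi, Guerraoui, Kucharavy and Volodin approximated the mean and the variance of the output error for networks with a continuous limit, in which neighboring neurons behave alike. We show that this limit is not needed. Take a network of fixed depth and width $n$, with a smooth bounded activation and hidden weight matrices of bounded spectral norm, whose sensitivities in the fault-free backward pass are $O(1/n)$. Let neurons in all layers crash independently with probability $p$. Then one-neuron tests determine the mean up to $O(p^2)$ and the variance up to $O(p^2/n)$, for all $n$ and $p$. For this class, no Taylor expansion of any order has a smaller remainder. The same tests determine the cumulant generating function, and hence the exponent of the probability of a large error. In the continuous limit itself, we reduce the variance remainder from $(p+1/n)^3$ to $(p/n)(p+1/n)$ with no extra hypothesis.
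\end{abstract}

\section{Introduction}

A neural network (NN) built from unreliable physical neurons computes a random function. To certify it, one needs the distribution of its error, which is an average over exponentially many crash patterns.

{\bf Fault tolerance in the continuous limit.}
El-Mhamdi, Guerraoui, Kucharavy and Volodin \cite{EGKV} let each of the $n$ neurons of one layer crash with probability $p$. They assume that the network approximates a continuous network whose first two operator derivatives are globally bounded by $D$. Write $\Delta(\xi)$ for the output error under the crash pattern $\xi$, and $r=p+1/n$. Their main theorem, in the form proved in their supplement, is
\begin{equation}\label{eq:old}
\E\Delta=p\sum_i\partial_i\Delta(0)+O(Dr^2),\qquad
\Var\Delta=p\sum_i(\partial_i\Delta(0))^2+O(D^2r^3).
\end{equation}
They point out several restrictions. The variance remainder overtakes the leading term once $n>p^{-2}$. The continuous limit does not fit weights close to a random initialization, or convolutions with small kernels. Enforcing it by regularization lowered their MNIST accuracy from $98\%$ to $90\%$.

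{\bf Research on NN fault tolerance and dropout.}
Worst-case crashes are bounded in \cite{EG}. Random crashes are the same as unscaled dropout, for which Taylor approximations are a standard tool \cite{BS,WKM}. Shevchenko and Mondelli \cite{SM} bound the effect of removing neurons from networks trained in the mean-field regime. For random weights, Gaussian limits of dropout are studied in \cite{Sic}, and expected outputs under Gaussian inputs are estimated by cumulant propagation in \cite{Wu}. The papers \cite{Man,Yao} construct networks that tolerate dropout. For the error distribution of a given network with arbitrary weights, the closest result that we know of remains \eqref{eq:old}.

{\bf Research on functions of rare events.}
Upper tail bounds that exploit a small $p$ are known for quadratic forms \cite{Zhou} and for polynomials of fixed degree \cite{DW,DHWZ}. Nonlinear large deviation theory \cite{CD} gives exact exponents when the set of gradients has low complexity, which a bound on spectral norms does not imply. Expansions in $p$ through the response to a single defect are familiar in homogenization \cite{Mou}.

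{\bf Contributions.}
Our main result, Theorem~\ref{thm:main}, improves \eqref{eq:old} in three ways.
\begin{enumerate}
\item It needs neither a continuous limit nor global bounds on the derivatives of the network. It uses the spectral norms of the weights and one fault-free backward pass, and all layers may crash together.
\item Its remainders are smaller than the scale of the leading terms by a factor $p$ at every width. They are optimal (Proposition~\ref{prop:local}).
\item It approximates the whole cumulant generating function. This gives the exponent of the failure probability, with matching upper and lower bounds (Proposition~\ref{prop:exponent}).
\end{enumerate}
The theorem also holds, with an absolute constant, under the hypothesis of \cite{EGKV}, and there it sharpens \eqref{eq:old} directly (Corollary~\ref{cor:old}). Its leading terms use the exact effects of single crashes. For the mean and the variance, these terms appear in the experiments of \cite{EGKV} under the name ``b4''. Our contribution is to prove that they are accurate uniformly in the width.

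{\bf Outline.}
Section~\ref{sec:def} fixes the model, and Section~\ref{sec:hard} shows what cannot be achieved. Section~\ref{sec:main} states the main theorem, which Sections~\ref{sec:tail} and~\ref{sec:algo} turn into guarantees. All proofs are in the supplementary material that follows the references. A1 and A2 stand for Assumptions~1 and~2.

\section{Definitions of Crashes and of Their Effects}\label{sec:def}

{\bf Notations.} We write $(x,y)$ for the scalar product and $\odot$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The $e_i$ are the basis vectors, $|\xi|=\sum_i\xi_i$ and $t_+=\max\{t,0\}$.

\begin{definition}[Network and sensitivity]
On a fixed input $y_0=x$, the network computes $y_l=\varphi(W_ly_{l-1}+b_l)\in\R^{n_l}$ for $1\le l<L$, and outputs $y_L=W_Ly_{L-1}+b_L\in\R$. Its width is $n=\max_l n_l$. Its \emph{sensitivity} is
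\[
\gamma=\max_{0\le l<L}\max_j\bigl|\partial y_L/\partial y_l^j\bigr|,
\]
evaluated at $x$ with no crashes.
\end{definition}

\begin{definition}[Crashes]
Some $N\le Ln$ neurons in layers $0,\dots,L-1$ are \emph{fallible}. The value of the $i$-th of them is multiplied by $1-\xi_i$, where the $\xi_i$ are independent Bernoulli variables with means $p_i\in(0,1)$. We put $p=\max_ip_i$. The resulting change of the output is $\Delta(\xi)$. The same rule defines $\Delta$ on $[0,1]^N$.
\end{definition}

\begin{definition}[Single-crash predictions]
Let $d_i=\Delta(e_i)$ be the error when only neuron $i$ crashes, and put
\[
m=\sum_ip_id_i,\qquad v=\sum_ip_id_i^2,\qquad
\Lambda(\lambda)=\sum_ip_i\bigl(e^{\lambda d_i}-1-\lambda d_i\bigr).
\]
\end{definition}

{\bf Interpretation.} These would be the mean, the variance and the centered cumulant generating function of the error if crashes were Poisson and their effects added up. If $np\ll1$, two simultaneous crashes are rare and this is natural. We are mainly interested in $np\gg1$, when many crashes interact through every nonlinearity.

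\section{The Obstacles Outside the Continuous Limit}\label{sec:hard}

The examples in this section have one hidden layer and the input $x=(1,\dots,1)\in\R^n$. Only inputs crash, with a fixed probability $p\le1/2$, and $n\to\infty$. The hidden layer has at most $2n$ neurons. We fix a smooth function $\varphi_0\ge0$, bounded together with all its derivatives, with $\varphi_0=0$ on $(-\infty,1/2]$ and $\varphi_0(t)=t$ on $[3/4,3]$.

\subsection{The Gradient Is Not Enough}

\begin{proposition}\label{prop:had}
Let $n$ be a power of two and $H$ the Sylvester--Hadamard matrix. Let $\Delta(\xi)=\frac1n\sum_j\varphi\bigl((H\xi)^j/\sqrt n\bigr)$. In each case below, $\|W_1\|=1$, $\gamma=1/n$, and $\partial_i\Delta(0)=0$ for all $i$.
\begin{enumerate}
\item[(a)] If $\varphi(t)=1-\cos t$, then $\E\Delta\to1-e^{-p(1-p)/2}$ and $m\to p/2$.
\item[(b)] If $\varphi(t)=(t-\sqrt p)_+$, then $m=0$ for large $n$, but $\liminf\E\Delta\ge c\sqrt p$.
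\item[(c)] If $\varphi(t)=p^{3/2}\varphi_0(t/\sqrt p)$, then $m=0$ for large $n$, but $\liminf\E\Delta\ge cp^{3/2}$.
\end{enumerate}
Here $c>0$ does not depend on $p$.
\end{proposition}

By (a), the leading term of \eqref{eq:old} is wrong outside the continuous limit, so gradients have to be replaced. By (b), the prediction $m$ fails for ReLU networks. In (c), three derivatives of $\varphi$ are bounded uniformly in $p$, and this still does not give a remainder $O(p^2)$.

\subsection{The Limit of Every Local Formula}

\begin{proposition}\label{prop:local}
In each case below there are two networks with activation $\varphi_0$ whose errors coincide on $\{\xi\in[0,1]^n:|\xi|\le pn/2\}$. Their means differ by $(2+o(1))G$, and their variances differ by $(4+o(1))(1-p)G/n$.
\begin{enumerate}
\item[(a)] $\|W_1\|\le2$, $\|W_2\|\le2/\sqrt n$, $\gamma=1/n$, and $G=p^2$.
\item[(b)] $\|W_1\|\le2$, $\|W_2\|\le2/\sqrt n$, and $G=p$.
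\item[(c)] $\gamma=1/n$ and $G=1$.
\end{enumerate}
\end{proposition}

Consider any formula that uses only derivatives of $\Delta$ at $0$ and tests with at most $pn/2$ crashes. By (a), its remainders are at least of order $p^2$ and $p^2/n$. By (b) and (c), neither spectral norms alone nor the sensitivity alone suffices to reach these orders. The next section shows that together they do.

\section{Checkable Assumptions and the Main Bound}\label{sec:main}

\begin{assumption}[Spectral regime]
For some $K\ge1$:
\begin{enumerate}
\item[(i)] $\|W_l\|\le K$ for all $l<L$;
\item[(ii)] $\varphi\in C^4$, and its derivatives of orders $1$ to $4$ are bounded by $K$;
\item[(iii)] each fallible neuron computes a value in $[-1,1]$ under every crash pattern.
\end{enumerate}
\end{assumption}

Conditions (ii) and (iii) hold for sigmoid and $\tanh$ networks with inputs in $[-1,1]$. If only one layer crashes, (iii) is the normalization already used in \cite{EGKV}, and unbounded activations such as GELU are allowed. Layers before the first fallible one can be discarded.

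For comparison, we also state the consequence of the continuous limit from which \eqref{eq:old} is derived in \cite{EGKV}.

\begin{assumption}[Continuous regime]
The fallible neurons form one layer, and $n=N$ now denotes its width. On $[0,1]^n$, the function $\Delta$ is $C^2$ with $|\partial_i\Delta|\le D/n$ and $|\partial_i\partial_j\Delta|\le D/n^2$. In this regime we set $\gamma=D/n$.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that either A1 or A2 holds. Then $\max_i|d_i|\le C\gamma$, and for all widths, all crash probabilities and all $\lambda\in\R$,
\begin{align}
|\E\Delta-m|&\le C\gamma\,np^2,\label{eq:mean}\\
|\Var\Delta-v|&\le C\gamma^2\,np^2,\label{eq:var}\\
\bigl|\log\E e^{\lambda(\Delta-\E\Delta)}-\Lambda(\lambda)\bigr|&\le C(\lambda\gamma)^2e^{C|\lambda|\gamma}\,np^2.\label{eq:cgf}
\end{align}
Under A1, the constant $C$ depends only on $K$ and $L$. Under A2, it is absolute.
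\end{theorem}

For $\gamma=O(1/n)$, the remainders in \eqref{eq:mean} and \eqref{eq:var} are $O(p^2)$ and $O(p^2/n)$. This matches Proposition~\ref{prop:local}(a). Under A2 we can return to gradients, which cost one backward pass.

\begin{corollary}\label{cor:old}
Under A2 with all $p_i=p$, and with $r=p+1/n$,
\[
\E\Delta=p\sum_i\partial_i\Delta(0)+O(Dpr),\qquad
\Var\Delta=p\sum_i(\partial_i\Delta(0))^2+O\Bigl(D^2\,\frac pn\,r\Bigr),
\]
with absolute constants.
\end{corollary}

This removes the restriction $n<p^{-2}$. Such a variance remainder is suggested in \cite{EGKV} under an additional bound on third derivatives, which turns out to be unnecessary.

{\bf Which networks have a small sensitivity?}
Suppose that the absolute row and column sums of the hidden matrices are at most $K$, and that the output weights are at most $1/n$ in absolute value. Then (i) holds, and backpropagation gives $\gamma\le K^{2L}/n$. This covers discretized bounded kernels with comparable widths, networks with bounded weights and bounded degrees, and convolutions with small kernels followed by global averaging.

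Alternatively, take any hidden matrices satisfying (i), such as orthogonal ones, and independent output weights $\pm1/n$ with uniform signs. Each derivative in the definition of $\gamma$ is the scalar product of the output weights with a fixed vector of norm at most $K^{2L}$. By Hoeffding's inequality and a union bound, $\gamma=O(\sqrt{\log n}/n)$ with high probability.

{\bf Idea of the proof.}
Crashes can make some sensitivities much larger than $\gamma$, so we cannot simply bound a Taylor remainder. We first show that the matrix of single-flip differences of each layer has bounded spectral norm. It follows that the backward pass can be clipped at a constant multiple of $\gamma$, with squared error $O(\gamma^2np^2)$ on average. This estimate is stable under a change of the crash distribution, at a small cost in relative entropy. The entropy method then controls the exponential moments of the interactions between crashes.

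\section{Guarantees on Fault Tolerance Using Sharp Tail Bounds}\label{sec:tail}

\begin{proposition}\label{prop:tail}
Under A1 or A2, for every $\delta\in(0,1)$ we have $\Prob\{|\Delta-m|>\varepsilon_\delta\}\le\delta$, where
\[
\varepsilon_\delta=C\gamma np^2+\sqrt{2(v+C\gamma^2np^2)\log(2/\delta)}+C\gamma\log(2/\delta)
\]
and $C$ has the same dependence as in Theorem~\ref{thm:main}.
\end{proposition}

Let $\gamma=O(1/n)$. Then a width of order $(p/t^2+1/t)\log(2/\delta)$ makes the last two terms at most $t$. In \cite{EGKV}, a logarithmic dependence on $\delta$ is obtained by taking the median of independent copies of the network. Here one copy suffices. Moreover, the single-crash tests give the true exponent.

\begin{proposition}\label{prop:exponent}
Under A1 or A2, suppose that $v\ge\eta\gamma^2np$ and $0<\lambda\gamma\le1/\eta$ for some $\eta>0$. Put $t=\Lambda'(\lambda)$ and $I=\lambda t-\Lambda(\lambda)$. There is a constant $C'$, depending only on $\eta$ (and on $K,L$ under A1), such that if $p\le1/C'$ and $I\ge C'$, then
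\[
\bigl|\log\Prob\{\Delta-\E\Delta\ge t\}+I\bigr|\le C'\bigl(p+I^{-1/2}\bigr)I.
\]
\end{proposition}

The deviations $t$ covered here range from a large multiple of the standard deviation up to order $\gamma np$, which is the scale of the mean error.

\section{A Procedure for Certifying Fault Tolerance}\label{sec:algo}

Given a network satisfying A1, an input, and targets $\varepsilon$ and $\delta$:
\begin{enumerate}
\item Bound the spectral norms, and compute $\gamma$ by one backward pass.
\item Compute the $d_i$ by $N$ forward passes, and form $m$ and $v$.
\item Accept if $|m|+\varepsilon_\delta<\varepsilon$.
\end{enumerate}
By Proposition~\ref{prop:tail}, an accepted network has $\Prob\{|\Delta|\ge\varepsilon\}\le\delta$. For a $1$-Lipschitz loss, it is therefore $(\varepsilon,\delta)$-fault tolerant on this input in the sense of \cite{EGKV}. Every quantity refers to the given finite network.

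\section{Conclusion}

Under bounded spectral norms and a small fault-free sensitivity, single crashes predict the mean, the variance and the tail exponent of the error. Neighboring neurons do not have to be similar, and no local formula predicts the first two moments to a better order.

The spectral regime has two costs. It takes $N$ forward passes, where the continuous regime takes one backward pass. Also, the constant $C(K,L)$ given by the proof is effective but grows rapidly with depth. We have not optimized it, and we do not claim that the certificate is numerically tight for deep networks.

\appendix
\section*{Supplementary Material}

\section{The Obstacles Outside the Continuous Limit: Proofs}

The crashed input is $(1,\dots,1)-\xi$. So any affine function $A\xi+b$ can serve as the vector of pre-activations, with $W_1=-A$.

\begin{proof}[Proof of Proposition~\ref{prop:had}]
The matrix $H/\sqrt n$ is orthogonal and $\varphi(0)=\varphi'(0)=0$, which gives the common claims. Every row of $H$ but the first has $n/2$ entries of each sign. The corresponding pre-activations therefore share one law. By the central limit theorem, it tends to the law of $\sqrt{p(1-p)}\,Z$, with $Z$ standard normal.

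In (a), this gives the limit of $\E\Delta$, and $d_i=1-\cos(n^{-1/2})$ gives the limit of $m$. In (b) and (c), $d_i=0$ once $n\ge4/p$. Since $\varphi\ge0$ is continuous, $\liminf\E\Delta$ is at least $\sqrt p\,\E(\sqrt{1-p}\,Z-1)_+$ in (b) and at least $p^{3/2}\,\E\varphi_0(\sqrt{1-p}\,Z)$ in (c). Both expectations are positive and continuous in $p\in[0,1/2]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Take $n$ hidden neurons with pre-activations $1+\xi_j$ and output weights $1/n$. Add $k$ neurons with pre-activation $|\xi|/(pn)$ and a common output weight $+a$ or $-a$. Then
\[
\Delta_\pm=\frac{|\xi|}n\pm ka\,\varphi_0\Bigl(\frac{|\xi|}{pn}\Bigr),\qquad
\|W_1\|^2=1+\frac k{p^2n},\qquad \|W_2\|^2=\frac1n+ka^2,
\]
and $\gamma=\max\{1/n,a\}$. The two errors coincide when $|\xi|\le pn/2$. Outside an event of probability exponentially small in $n$, the argument of $\varphi_0$ lies in $[3/4,3]$. Hence the means differ by $(2+o(1))ka$, and the variances differ by
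\[
4ka\operatorname{Cov}\Bigl(\frac{|\xi|}n,\varphi_0\Bigl(\frac{|\xi|}{pn}\Bigr)\Bigr)=(4+o(1))\,ka\,\frac{1-p}n.
\]
For the three cases, take $(k,a)$ equal to $(\lceil p^2n\rceil,1/n)$, $(\lceil p^2n\rceil,1/(pn))$ and $(n,1/n)$.
\end{proof}

\section{The Main Bound: Proofs}

If $\gamma=0$, then $\Delta=0$. Otherwise we rescale the output so that $\gamma=1$, here and in the next section.

Let $\mu$ be the law of $\xi$ and put $\kappa=\log(e/p)\ge1$. Constants $C,c>0$ may change from line to line and have the dependence stated in the theorem. In particular they never depend on $\mu$, so we may later apply the lemmas to other product measures.

For a function $u$ on $\{0,1\}^N$, write $u^\circ=u(0)$ and $\bar u=\E u$. Let $\nabla_iu(\xi)$ be the change of $u$ when bit $i$ of $\xi$ is flipped. For scalar $u$, these numbers form the vector $\nabla u$. For vector-valued $u$, the matrix $\nabla u$ has entries $(\nabla u)^{ji}=\nabla_iu^j$.

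\subsection{Standard Tools}

Every row and column of a matrix $A$ has Euclidean norm at most $\|A\|$. By Schur's test, if all absolute row and column sums of $A$ are at most $B$, then $\|A\|\le B$.

We use three inequalities from \cite[Chapters 3 and 4]{BLM}: the Efron--Stein inequality, the entropy inequality and the tensorization of entropy. For any function $F$ and any probability measure $\nu$ on the cube, they give
\begin{gather}
\Var F\le p\,\E\|\nabla F\|^2,\label{eq:es}\\
\E_\nu F\le\KL(\nu|\mu)+\log\E e^F,\label{eq:dv}\\
\KL(\nu|\mu)\le\sum_i\E_\nu\KL(\nu_i|\mu_i).\label{eq:tens}
\end{gather}
Here $\mu_i$ is the $i$-th marginal of $\mu$, and $\nu_i$ is the law of $\xi_i$ under $\nu$ given the other bits.

Let $\mu^F$ be the probability measure proportional to $e^F\mu$. Differentiating $s^{-1}\log\E e^{s(F-\E F)}$ in $s$ gives Herbst's identity
\begin{equation}\label{eq:herbst}
\log\E e^{\lambda(F-\E F)}=\lambda\int_0^\lambda\KL(\mu^{sF}|\mu)\,\frac{ds}{s^2}.
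\end{equation}
The next lemma is a variant of the usual modified logarithmic Sobolev inequalities.

\begin{lemma}\label{lem:ent}
Let $k(t)=\min\{t^2,\ pe^{|t|}t^2,\ |t|\}$. Then $\KL(\mu^F|\mu)\le\E_{\mu^F}\sum_ik(\nabla_iF)$. If $\|\nabla F\|\le B$ everywhere, then $\log\E e^{F-\E F}\le2B^2/\kappa$.
\end{lemma}

\begin{proof}
Put $\beta_i(s)=p_ie^s/(1-p_i+p_ie^s)$, so that
\begin{equation}\label{eq:beta}
0\le\beta_i'(s)=\beta_i(s)(1-\beta_i(s))\le\beta_i(s)\le\min\{1,pe^{|s|}\}.
\end{equation}
Under $\mu^F$ and given the other bits, $\xi_i$ has mean $\beta_i(t)$, where $|t|=|\nabla_iF|$. The relative entropy of this law with respect to $\mu_i$ is $\int_0^ts\beta_i'(s)\,ds$. By \eqref{eq:beta}, this is at most $t^2\min\{1,pe^{|t|}\}$. It is also at most $|t|\,|\beta_i(t)-\beta_i(0)|\le|t|$. The first claim now follows from \eqref{eq:tens}.

If $|t|\ge\kappa/2$, then $|t|\le2t^2/\kappa$. Otherwise $pe^{|t|}\le e^{1-\kappa/2}\le2/\kappa$. So $k(t)\le2t^2/\kappa$ for all $t$, and \eqref{eq:herbst} gives the second claim.
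\end{proof}

\subsection{The Forward Pass}

We assume A1 until Lemma~\ref{lem:R}. We first move all crashes to the input, by writing
\begin{equation}\label{eq:normal}
u_0=\xi,\qquad z_l=A_lu_{l-1}+c_l,\quad u_l^j=\phi_l^j(z_l^j)\quad(1\le l\le M),\qquad \Delta=(a,u_M)+\mathrm{const}.
\end{equation}
Every new layer carries a copy of $\xi$ on identity neurons. The crashed input is an affine function of $\xi$ whose linear part has norm at most $1$. Each original hidden layer becomes two new layers. The first computes the values $s=\varphi(\cdot)$ before the crashes of that layer. The second copies $s$ for a reliable neuron. For the fallible neuron $i$, it computes the two terms on the right of
\[
(1-\xi_i)s=\sigma(s+1-\xi_i)-\sigma(s-1+\xi_i).
\]
Here $\sigma$ is a fixed smooth compactly supported function equal to $t^2/4$ on $[-3,3]$. The identity holds on a neighborhood of $[-1,1]\times\{0,1\}$, so it applies by (iii). The subtraction is merged into the next affine map.

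Thus $M\le2L$, all dimensions are at most $Cn$, and $\|A_l\|\le C$. The derivatives of the $\phi_l^j$ of orders $1$ to $4$ are bounded by $C$. The backward pass at the pattern $\xi$ is
\[
g_M=a,\qquad g_{l-1}=A_l^T\bigl(\phi_l'(z_l)\odot g_l\bigr).
\]
At $\xi=0$, each entry of $g_l$ is an original derivative $\partial y_L/\partial y_{l'}^j$ multiplied by $0$, by $\pm1$, or by minus the value of a fallible neuron. Hence
\begin{equation}\label{eq:g0}
\|g_l^\circ\|_\infty\le1\qquad(0\le l\le M).
\end{equation}

Call a vector-valued function of $\xi$ \emph{tame} if it is built from $\xi$ in at most $C$ steps of the following two kinds, with all dimensions at most $Cn$:
\begin{itemize}
\item $u=Aw+b$, where $\|A\|\le C$;
\item $u^j=\Phi^j(w^j,\tilde w^j)$, where the first and second partial derivatives of the $C^2$ functions $\Phi^j$ are bounded by $C$.
\end{itemize}
Here $w,\tilde w$ have been built before. All the $z_l$ and $u_l$ are tame.

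Call a function $\Psi\ge0$ \emph{negligible} if $\Psi(\xi)\le C|\xi|$ for all $\xi$ and
\[
\E_\nu\Psi\le C\bigl(np^2+\KL(\nu|\mu)/\kappa\bigr)
\]
for every product measure $\mu$, with its own $p$ and $\kappa$, and every probability measure $\nu$. In particular, $\Psi(0)=0$ and $\E\Psi\le Cnp^2$. A sum of boundedly many negligible functions is negligible.

\begin{lemma}\label{lem:tame}
Let $u$ be tame. Then:
\begin{enumerate}
\item[(a)] $\|u-u^\circ\|^2\le C|\xi|$ and $\|\nabla u\|\le C$ for all $\xi$;
\item[(b)] $\max_j\Var u^j\le Cp$ and $\|\bar u-u^\circ\|\le Cp\sqrt n$;
\item[(c)] for some constant $T$, the function $\sum_j(|u^j-u^{\circ j}|-T)_+^2$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each step is $C$-Lipschitz and $\|\xi\|^2=|\xi|$, which gives the first bound. The second holds for $\nabla\xi=\diag(1-2\xi)$ and is preserved by affine steps. For a nonlinear step, Taylor's formula gives
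\[
\nabla u=\diag(\partial_1\Phi^j)\nabla w+\diag(\partial_2\Phi^j)\nabla\tilde w+P,\qquad
|P^{ji}|\le C\bigl((\nabla_iw^j)^2+(\nabla_i\tilde w^j)^2\bigr).
\]
The derivatives are taken at $(w^j(\xi),\tilde w^j(\xi))$, which does not depend on $i$. The absolute row and column sums of $P$ are at most $C(\|\nabla w\|^2+\|\nabla\tilde w\|^2)$. So $\|P\|\le C$ by Schur's test.

(b) The variance bound follows from (a) and \eqref{eq:es}. The bound on the mean holds for $\xi$ and is preserved by affine steps. For a nonlinear step,
\[
|\bar u^j-\Phi^j(\E w^j,\E\tilde w^j)|\le C(\Var w^j+\Var\tilde w^j)\le Cp.
\]
Since $\Phi^j$ is Lipschitz, $\|\bar u-u^\circ\|\le Cp\sqrt n+C\|\E w-w^\circ\|+C\|\E\tilde w-\tilde w^\circ\|$.

(c) Let $X=u-\bar u$, and let the constant $B\ge1$ bound $\|\nabla u\|$. By Lemma~\ref{lem:ent}, $\E e^{(\zeta,X)}\le e^{2B^2\|\zeta\|^2/\kappa}$ for every vector $\zeta$. Put $\alpha=\kappa/(16B^2)$. Fix a set $S$ of coordinates, and let $\zeta$ have independent $\mathcal N(0,2\alpha)$ entries on $S$ and zeros elsewhere. Averaging over $\zeta$ gives
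\[
\E\exp\Bigl(\alpha\sum_{j\in S}(X^j)^2\Bigr)\le(1-8\alpha B^2/\kappa)^{-|S|/2}=2^{|S|/2}.
\]
Take $T=6B$, so that $e^{-\alpha T^2}\le p^2$. Since $(|t|-T)^2\le t^2-T^2$ for $|t|\ge T$, we have $e^{\alpha(|t|-T)_+^2}\le1+p^2e^{\alpha t^2}$ for all $t$. Multiplying over the coordinates and expanding the product,
\[
\E\exp\Bigl(\alpha\sum_j(|X^j|-T)_+^2\Bigr)\le\sum_S(\sqrt2\,p^2)^{|S|}\le e^{Cnp^2}.
\]
By \eqref{eq:dv}, $\E_\nu\sum_j(|X^j|-T)_+^2\le(\KL(\nu|\mu)+Cnp^2)/\alpha$. Also,
\[
\sum_j(|u^j-u^{\circ j}|-T)_+^2\le2\sum_j(|X^j|-T)_+^2+2\|\bar u-u^\circ\|^2,
\]
and the last term is at most $Cnp^2$ by (b). The pointwise bound $C|\xi|$ follows from (a).
\end{proof}

\subsection{Clipping the Backward Pass}

\begin{lemma}\label{lem:clip}
For each $0\le l\le M$ there is a tame $h_l$ such that $\|h_l\|_\infty\le C$ everywhere and $\|g_l-h_l\|^2$ is negligible.
\end{lemma}

\begin{proof}
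For $b\ge1$, let $\chi_b$ be a smooth $1$-Lipschitz function that equals the identity on $[-b,b]$, with $|\chi_b|\le2b$ and $|\chi_b''|\le C$. Start with $h_M=a$, which is bounded by \eqref{eq:g0}.

Given $h_l$, put $w=A_l^T(\phi_l'(z_l)\odot h_l)$. This function is tame. Indeed, if the constant $b$ bounds $\|h_l\|_\infty$, the entrywise product is a step with $\Phi^j(s,t)=(\phi_l^j)'(s)\chi_b(t)$.

We have $\|g_{l-1}-w\|\le C\|g_l-h_l\|$, so $\|g_{l-1}-w\|^2$ is negligible. In particular $w^\circ=g_{l-1}^\circ$, and $\|w^\circ\|_\infty\le1$ by \eqref{eq:g0}. Take $T$ from Lemma~\ref{lem:tame}(c) for $w$, and set $h_{l-1}=\chi_{T+1}(w)$. This function is tame and bounded, and
\[
|w^j-h_{l-1}^j|\le2(|w^j|-T-1)_+\le2(|w^j-w^{\circ j}|-T)_+.
\]
So $\|w-h_{l-1}\|^2$ is negligible, and hence so is $\|g_{l-1}-h_{l-1}\|^2$.
\end{proof}

\subsection{Finite Differences Versus Derivatives}

For a neuron with activation $\phi$, put
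\[
\psi(z,t)=\phi(z+t)-\phi(z),\qquad\theta(z,t)=\psi(z,t)-\phi'(z)t.
\]
We omit the indices of the neuron from $\psi$ and $\theta$. Let $J_l=\nabla z_l$ and $Q_l^{ji}=\theta(z_l^j,J_l^{ji})$. Then
\begin{equation}\label{eq:rec}
J_l=A_l\nabla u_{l-1},\qquad(\nabla u_l)^{ji}=\psi(z_l^j,J_l^{ji}),\qquad\nabla u_l=\diag(\phi_l'(z_l))J_l+Q_l.
\end{equation}
The four bounded derivatives of $\phi$ give
\begin{align}
&|\psi_z|,|\psi_{zz}|\le C|t|,\qquad|\psi_t|,|\psi_{zt}|,|\psi_{tt}|\le C,\label{eq:psi}\\
&|\theta|,|\theta_z|,|\theta_{zz}|\le Ct^2,\qquad|\theta_t|,|\theta_{zt}|\le C|t|,\qquad|\theta_{tt}|\le C.\label{eq:theta}
\end{align}
Changing first $t$ and then $z$, we get
\begin{equation}\label{eq:lip}
|\psi(z,t)-\psi(z',t')|\le C\omega,\qquad|\theta(z,t)-\theta(z',t')|\le C(|t|+|t'|)\,\omega,
\end{equation}
where $\omega=|t-t'|+|t'||z-z'|$. Finally, for random $z,t$ and for $\Gamma\in\{\psi,\theta\}$,
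\begin{equation}\label{eq:gap}
\begin{split}
|\E\Gamma(z,t)-\Gamma(\bar z,\bar t)|\le{}&\|\Gamma_{tt}\|_\infty\Var t+\|\Gamma_{zt}(\cdot,\bar t)\|_\infty\sqrt{\Var z\,\Var t}\\
&+\|\Gamma_{zz}(\cdot,\bar t)\|_\infty\Var z.
\end{split}
\end{equation}
To see this, expand $\Gamma$ in $t$ around $\bar t$, and then expand $\Gamma(\cdot,\bar t)$ and $\Gamma_t(\cdot,\bar t)$ around $\bar z$. The two linear terms have mean zero.

By Lemma~\ref{lem:tame}(a), the rows and columns of $J_l$, $J_l^\circ$ and $\bar J_l$ have Euclidean norm at most $C$. We use this throughout the next two proofs.

\begin{lemma}\label{lem:J}
If $P$ is one of the matrices $\nabla u_l$ or $J_l$, then
\[
\|P-P^\circ\|_F^2\le C|\xi|,\qquad\max_i\sum_j\Var P^{ji}\le Cp,\qquad\|\bar P-P^\circ\|_F\le Cp\sqrt n.
\]
\end{lemma}

\begin{proof}
The bounds hold for $\diag(1-2\xi)$ and are preserved by left multiplication by $A_l$. It remains to pass from $J=J_l$ to $P=\nabla u_l$. Write $z=z_l$, to which Lemma~\ref{lem:tame} applies. By \eqref{eq:lip},
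\[
\|P-P^\circ\|_F\le C\|J-J^\circ\|_F+C\|z-z^\circ\|\le C\sqrt{|\xi|}.
\]
Comparing $P^{ji}$ with the constant $\psi(\bar z^j,\bar J^{ji})$ through \eqref{eq:lip} gives
\[
\sum_j\Var P^{ji}\le C\sum_j\bigl(\Var J^{ji}+(\bar J^{ji})^2\Var z^j\bigr)\le Cp.
\]
By \eqref{eq:gap} and \eqref{eq:psi}, for each $i$,
\[
\sum_j|\bar P^{ji}-\psi(\bar z^j,\bar J^{ji})|^2\le C\Bigl(\sum_j\Var J^{ji}\Bigr)^2+Cp\sum_j\Var J^{ji}+Cp^2\sum_j(\bar J^{ji})^2\le Cp^2.
\]
Sum over $i$, and compare $\psi(\bar z^j,\bar J^{ji})$ with $P^{\circ ji}$ through \eqref{eq:lip}. This gives
\[
\|\bar P-P^\circ\|_F\le Cp\sqrt n+C\|\bar J-J^\circ\|_F+C\|\bar z-z^\circ\|\le Cp\sqrt n.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Q}
Let $Q=Q_l$. Then:
\begin{enumerate}
\item[(a)] the absolute row and column sums of $Q$ are at most $C$, so $\|Q\|\le C$;
\item[(b)] the vector of absolute row sums of $Q-Q^\circ$ has Euclidean norm at most $C\sqrt{|\xi|}$, and so does the vector of absolute column sums;
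\item[(c)] $\sum_{i,j}|\bar Q^{ji}-Q^{\circ ji}|\le Cnp$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $|Q^{ji}|\le C(J^{ji})^2$.

(b) By \eqref{eq:lip},
\[
|Q^{ji}-Q^{\circ ji}|\le C(|J^{ji}|+|J^{\circ ji}|)\,\Omega^{ji},\qquad
\Omega^{ji}=|J^{ji}-J^{\circ ji}|+|J^{\circ ji}||z^j-z^{\circ j}|.
\]
Lemmas~\ref{lem:tame} and~\ref{lem:J} give $\|\Omega\|_F^2\le C|\xi|$. Apply the Cauchy--Schwarz inequality along each row, or along each column.

(c) By \eqref{eq:gap} and \eqref{eq:theta}, $|\bar Q^{ji}-\theta(\bar z^j,\bar J^{ji})|\le C(\Var J^{ji}+p(\bar J^{ji})^2)$. By Lemma~\ref{lem:J}, these terms sum to at most $Cnp$. By \eqref{eq:lip} and Cauchy--Schwarz,
\[
\sum_{i,j}|\theta(\bar z^j,\bar J^{ji})-Q^{\circ ji}|\le C(\|\bar J\|_F+\|J^\circ\|_F)(\|\bar J-J^\circ\|_F+\|\bar z-z^\circ\|)\le C\sqrt n\cdot p\sqrt n.\qedhere
\]
\end{proof}

\subsection{Interactions Between Crashes}

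Define the interaction term and its increments by
\[
R=\Delta-(d,\xi),\qquad\rho_i=R|_{\xi_i=1}-R|_{\xi_i=0}=(1-2\xi_i)\nabla_iR.
\]
Note that $R(0)=0$ and $\rho(0)=0$.

\begin{lemma}\label{lem:R}
Under A1 or A2, $\|d\|_\infty\le C$ and:
\begin{enumerate}
\item[(a)] $\|\rho\|^2\le C|\xi|$;
\item[(b)] $\|\E\rho\|_1\le Cnp$;
\item[(c)] for some constant $T\ge1$, the function $\sum_i(|\rho_i|-T)_+^2$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
Under A2 with $\gamma=1$, the first derivatives of $\Delta$ are bounded by $1$ and the second by $1/n$. So $|d_i|\le1$ and $|\rho_i|\le|\xi|/n\le1$, and all claims hold with $C=T=1$.

Now assume A1. By \eqref{eq:rec}, $(\nabla u_l)^Tg_l=(\nabla u_{l-1})^Tg_{l-1}+Q_l^Tg_l$. Since $\nabla\Delta=(\nabla u_M)^Tg_M$, summing over $l$ gives the exact identity
\[
d+\rho=(1-2\xi)\odot\nabla\Delta=g_0+(1-2\xi)\odot\sum_{l=1}^MQ_l^Tg_l.
\]
Replace each $g_l$ by $h_l$ and put $U=\sum_lQ_l^Th_l$. By Lemmas~\ref{lem:clip} and~\ref{lem:Q}(a),
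\[
d+\rho=h_0+U-2\xi\odot U+\mathcal E,
\]
where $\|h_0\|_\infty,\|U\|_\infty\le C$ and $\|\mathcal E\|^2$ is negligible. At $\xi=0$ this reads $d=h_0^\circ+U^\circ$. So $\|d\|_\infty\le C$ and $|\rho_i|\le C+|\mathcal E_i|$, which proves (c). Subtracting the two identities,
\[
\rho=(h_0-h_0^\circ)-2\xi\odot U+\mathcal E+(U-U^\circ).
\]

Each of the first three terms has squared norm at most $C|\xi|$, and its mean has norm at most $Cp\sqrt n$. For the first term this is Lemma~\ref{lem:tame}. For the second it follows from $|\xi_iU_i|\le C\xi_i$, and for the third from negligibility. Since $\|\cdot\|_1\le\sqrt N\|\cdot\|$, these three terms satisfy (a) and (b).

It remains to treat one summand $Q^Th$ of $U$. We have
\begin{align*}
Q^Th-Q^{\circ T}h^\circ&=(Q-Q^\circ)^Th+Q^{\circ T}(h-h^\circ)\\
&=(Q-Q^\circ)^Th^\circ+Q^{\circ T}(h-h^\circ)+(Q-Q^\circ)^T(h-h^\circ).
\end{align*}
The first line has norm at most $C\sqrt{|\xi|}$, by $\|h\|_\infty\le C$ and Lemmas~\ref{lem:Q}(a,b) and~\ref{lem:tame}(a). This proves (a).

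For (b), use the second line. The mean of its first term has $\ell_1$ norm at most $Cnp$ by Lemma~\ref{lem:Q}(c). The mean of its second term has $\ell_1$ norm at most $C\sqrt N\|\bar h-h^\circ\|\le Cnp$. Its third term has $\ell_1$ norm at most
\[
\sum_j|h^j-h^{\circ j}|\sum_i|Q^{ji}-Q^{\circ ji}|\le C|\xi|
\]
by Cauchy--Schwarz and Lemma~\ref{lem:Q}(b), and $\E|\xi|\le Cnp$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For $q\in[0,1]^N$, let $\mu_q$ be the product measure with means $q_i$, and let $\E_q$ be its expectation.

{\bf The mean.} The function $q\mapsto\E_qR$ is multilinear, with gradient $\E_q\rho$. Integrating Lemma~\ref{lem:R}(b) along a segment gives
\begin{equation}\label{eq:shift}
|\E_qR-\E_{q'}R|\le Cn\max\{\|q\|_\infty,\|q'\|_\infty\}\,\|q-q'\|_\infty,
\end{equation}
where boundary points are included by continuity. Take $q=(p_i)$ and $q'=0$. Since $\E R=\E\Delta-m$, this proves \eqref{eq:mean}.

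{\bf Tilting by the linear part.} Let $Y=\sum_id_i(\xi_i-p_i)$ and $\Lambda_*(\lambda)=\log\E e^{\lambda Y}$. The measure $\mu^{\lambda Y}$ equals $\mu_q$ with $q_i=\beta_i(\lambda d_i)$. Since $\Delta-\E\Delta=Y+R-\E R$,
\begin{equation}\label{eq:split}
\log\E e^{\lambda(\Delta-\E\Delta)}=\Lambda_*(\lambda)+\lambda(\E_qR-\E R)+\log\E_qe^{\lambda(R-\E_qR)}.
\end{equation}
We have $\Lambda_*''(\lambda)=\sum_id_i^2\beta_i'(\lambda d_i)$ and
\[
\beta_i'(s)=p_ie^s\,\frac{1-p_i}{(1+p_i(e^s-1))^2}=p_ie^s+O(p^2e^{C|s|}).
\]
Both $\Lambda$ and $\Lambda_*$ vanish at $0$ together with their first derivatives. Therefore
\begin{equation}\label{eq:lin}
|\Lambda_*'-\Lambda'|\le C|\lambda|e^{C|\lambda|}np^2,\qquad|\Lambda_*-\Lambda|\le C\lambda^2e^{C|\lambda|}np^2.
\end{equation}
Put $\pi=\max_iq_i$. By \eqref{eq:beta}, $\pi\le pe^{C|\lambda|}$ and $|q_i-p_i|\le C|\lambda|e^{C|\lambda|}p$. So \eqref{eq:shift} gives
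\begin{equation}\label{eq:drift}
|\E_qR-\E R|\le C|\lambda|e^{C|\lambda|}np^2.
\end{equation}

{\bf Exponential moments of the interactions.} The last term of \eqref{eq:split} is nonnegative by Jensen's inequality. For $s\in\R$, let $\nu=\mu_q^{sR}$ and $\mathcal H=\KL(\nu|\mu_q)$. We claim that
\begin{equation}\label{eq:claim}
\mathcal H\le Cs^2e^{C|s|}n\pi^2.
\end{equation}
Following Bobkov and G\"otze \cite{BG}, we use \eqref{eq:dv} to bound $\mathcal H$ in terms of itself. Apply Lemma~\ref{lem:ent} to $\mu_q$, with $\pi$ in place of $p$. With $T$ from Lemma~\ref{lem:R}(c),
\[
k(s\rho_i)\le\begin{cases}\pi s^2e^{2T|s|}\rho_i^2&\text{if }|\rho_i|\le2T,\\
4\min\{s^2,|s|\}\,(|\rho_i|-T)_+^2&\text{if }|\rho_i|>2T.\end{cases}
\]
The second case uses $|\rho_i|\le\rho_i^2\le4(|\rho_i|-T)^2$. By \eqref{eq:dv}, $\E_\nu|\xi|\le\mathcal H+2N\pi$. Lemma~\ref{lem:R}(a,c) now gives a constant $C_0$ such that
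\[
\mathcal H\le C_0\pi s^2e^{2T|s|}(n\pi+\mathcal H)+C_0\min\{s^2,|s|\}\Bigl(n\pi^2+\frac{\mathcal H}{\log(e/\pi)}\Bigr).
\]
Suppose that $C_0\pi s^2e^{2T|s|}\le\frac14$ and $C_0|s|\le\frac14\log(e/\pi)$. Then the terms with $\mathcal H$ on the right sum to at most $\mathcal H/2$, and \eqref{eq:claim} follows. If either condition fails, then $\pi\ge ce^{-C|s|}$. In that case Lemmas~\ref{lem:ent} and~\ref{lem:R}(a) give
\[
\mathcal H\le s^2\,\E_\nu\|\rho\|^2\le Cs^2n\le Cs^2e^{C|s|}n\pi^2.
\]
This proves \eqref{eq:claim}.

By \eqref{eq:herbst}, \eqref{eq:claim} and $\pi\le pe^{C|\lambda|}$, the last term of \eqref{eq:split} is at most $C\lambda^2e^{C|\lambda|}np^2$. Together with \eqref{eq:lin} and \eqref{eq:drift}, this proves \eqref{eq:cgf}.

{\bf The variance.} Divide \eqref{eq:cgf} by $\lambda^2/2$ and let $\lambda\to0$. This gives \eqref{eq:var}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:old}]
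In the original scale, Taylor's formula gives $|d_i-\partial_i\Delta(0)|\le D/(2n^2)$. Hence $|d_i^2-(\partial_i\Delta(0))^2|\le D^2/n^3$. Sum over $i$, and use \eqref{eq:mean} and \eqref{eq:var} with $\gamma=D/n$.
\end{proof}

\section{Sharp Tail Bounds: Proofs}

We keep $\gamma=1$ and write $X=\Delta-\E\Delta$.

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
Since $|d_i|\le C$, we have $\Lambda(\lambda)\le\frac12\lambda^2ve^{C|\lambda|}$. Put $V=v+Cnp^2$. By \eqref{eq:cgf}, for $|\lambda|<1/C$,
\[
\log\E e^{\lambda X}\le\tfrac12\lambda^2Ve^{C|\lambda|}\le\frac{\lambda^2V}{2(1-C|\lambda|)}.
\]
Chernoff's bound then gives $\Prob\{\pm X>\sqrt{2Vs}+Cs\}\le e^{-s}$ for all $s>0$ \cite[Section 2.4]{BLM}. Take $s=\log(2/\delta)$ and use \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exponent}]
Constants may now depend on $\eta$. We have $v\asymp np$, and $\Lambda''\asymp v$ on $[0,2\lambda]$. Hence $I=\int_0^\lambda s\Lambda''(s)\,ds\asymp\lambda^2v$. Chernoff's bound and \eqref{eq:cgf} give
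\[
\log\Prob\{X\ge t\}\le-I+C\lambda^2np^2\le-I+CpI.
\]

For the lower bound we use Cram\'er's change of measure. Put $\tau=p\lambda v+\sqrt v$ and $s=\lambda+B\tau/v$, where the constant $B$ is chosen below. Once $B$ is fixed, a large enough $C'$ ensures that $s\le2\lambda$. Let $\mu_q=\mu^{sY}$.

Since $\E_qY=\Lambda_*'(s)$, the bounds \eqref{eq:lin} and \eqref{eq:drift} show that $\E_qY$ and $\E_qX$ are within $Cp\lambda v$ of $\Lambda'(s)$. Moreover $\Var_qY\le Cv$. By \eqref{eq:es} and Lemma~\ref{lem:R}(a), $\Var_qR\le Cnp^2\le Cv$. Chebyshev's inequality therefore gives an event $\mathcal A$ with $\mu_q(\mathcal A)\ge1/2$ on which both $X$ and $Y$ are within $C_1\tau$ of $\Lambda'(s)$. The constant $C_1$ does not depend on $B$.

We have $\Lambda'(s)-t\asymp(s-\lambda)v=B\tau$, again with constants independent of $B$. Fix $B$ so that $\Lambda'(s)-t\ge C_1\tau$. On $\mathcal A$ we then have $X\ge t$ and $Y\le t+C\tau$. By \eqref{eq:lin} and the convexity of $\Lambda$, on $\mathcal A$,
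\[
\log\frac{d\mu}{d\mu_q}=\Lambda_*(s)-sY\ge\Lambda(\lambda)+(s-\lambda)t-Cp\lambda^2v-s(t+C\tau)\ge-I-C\lambda\tau.
\]
Hence $\Prob\{X\ge t\}\ge\frac12e^{-I-C\lambda\tau}$. Since $\lambda\tau\le C(pI+\sqrt I)$ and $I\ge1$, the claim follows.
\end{proof}

\end{document}
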